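# Networks and the Probability of Best Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Networks with adjustable hidden units generally lack the best approximation property (Girosi and Poggio, 1989), but the known counterexamples are specially chosen targets. We ask what happens when the target is drawn from a Gaussian prior of regularization theory. We consider one hidden layer of units of finite smoothness, on a torus or sphere of any dimension. This includes Radial Basis Function networks with free centers and Sobolev Green's functions, and networks with activation $\max(0,t)^k$. Our main result is that *nonexistence is the rule*. If the unit is twice differentiable in $L^2$ as a function of its parameter, a best approximation with $m$ units exists with probability at most $Ce^{-cm}$, and a fixed fraction of the weights diverges along every minimizing sequence. The threshold is sharp: below it, a best approximation almost surely exists and is unique for every $m$.

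## 1 Introduction

Training a network with $m$ hidden units means looking for the closest point to a target $f$ in a certain set of functions. Girosi and Poggio (1989) observed that such a point need not exist. Two units can merge while their coefficients grow with opposite signs, and the limit, a derivative of the unit, is not a network. They showed this for sigmoidal networks, noted that the same holds for Radial Basis Function networks with free centers (GRBF), and left the practical consequences open. Their counterexamples lie in the closure of the set of networks, which is a very small set. One would like to know whether an ordinary target is affected.

Much has been learned since. Sets of networks fail to be closed for nearly all activations in use (Petersen, Raslan and Voigtlaender, 2021; Mahan, King and Cloninger, 2021), and polynomial targets have no best approximation by large networks with the usual analytic activations (Kranz et al., 2025). Best approximations do exist for Heaviside units (Kainen, Kůrková and Vogt, 2003), and for ReLU units when the target is continuous (Dereich, Jentzen and Kassing, 2024; Dereich and Kassing, 2024). For splines with free knots, results of both kinds go back to Chui, Smith and Ward (1977).

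Nonexistence on sets of positive measure is known for tensors of low rank (Stegeman, 2006; de Silva and Lim, 2008) and for small networks on finite samples (Lim, Michałek and Qi, 2022). The result closest to ours is that of Fernández (2026, Theorem 3.3). For $m$ translates of a smooth kernel on the line, he finds an open set of targets without a best approximation, next to a missing limit. These targets are chosen after $m$, and are almost exactly representable with $m$ units. Such examples do not tell us how likely the failure is, or what happens to a fixed target as the network grows.

Here we answer both questions for units of finite smoothness. The answer depends on one number, the smoothness $\tau$ of the unit as an $L^2$-valued function of its parameter.

* If $\tau>2$, almost every target has no best approximation *for any sufficiently large number of units* (Theorem 4.1). The same is true of networks with activation $\max(0,t)^k$, $k\ge2$ (Theorem 4.2).
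* If $\tau\le 2$, almost every target has a unique best approximation for every number of units (Theorem 4.3).

No bound is imposed on the weights. The logistic sigmoid and the Gaussian have infinite smoothness and are not covered by our proof.

The difficulty is that we must say something exact about the global optimum of a nonconvex problem, at a size for which that optimum cannot be described. We first show that one more unit is always worth about the same amount of error. We then construct a local pattern in the target that, at this price, forces two units to merge, whatever the rest of the network does. A random target contains a number of approximate copies of the pattern proportional to $m$.

Section 2 defines the networks and the targets, and Section 3 puts the problem in a convenient form. The theorems are proved in Section 4 and discussed in Section 5. Appendix A contains the elliptic estimates and Appendix B the probabilistic ones.

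## 2 Networks and random targets

Let $X$ be the flat torus or the sphere of dimension $d\ge1$. On the sphere we may also restrict attention to even functions, or to odd functions. Antipodal points are then identified, which changes nothing locally.

Let $G$ be an injective operator on $L^2(X)$ that is a real function of the Laplacian, with kernel $G(x;t)$. We assume that $L=G^{-2}$ is an elliptic pseudodifferential operator of order $2s$, with $s>d/2$. The networks with $m$ units form the set

$$\mathcal N^m\equiv\Big\{\sum_{i=1}^m c_i\,G(\cdot\,;t_i)\ \Big|\ c_i\in\mathbb R,\ t_i\in X\Big\}, \tag{1}$$

and errors are measured in $L^2(X)$. We call $\tau\equiv s-d/2$ the *smoothness* of the unit. The derivatives of $G(\cdot\,;t)$ with respect to $t$ belong to $L^2$ exactly when their order is less than $\tau$.

There are two main examples.

*GRBF networks.* Here $G$ is the Green's function of $(1-\Delta)^{s/2}$, and $\mathcal N^m$ is a set of multidimensional splines with free knots.

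*Rectified powers.* On the sphere, $2(w\cdot x)_+^k=G(x;w)+(w\cdot x)^k$, where $G(x;w)=\operatorname{sgn}(w\cdot x)(w\cdot x)^k$ has parity $(-1)^{k+1}$. On spherical harmonics of this parity and of degree $l$, the Funk–Hecke formula gives eigenvalues of modulus proportional to

$$\big|\Gamma\big(\tfrac{l-k}{2}\big)\big|\Big/\Gamma\big(\tfrac{l+k+d+1}{2}\big)$$

(see Bach, 2017). These numbers do not vanish, and they form a classical symbol of order $-k-(d+1)/2$. By the functional calculus of Strichartz (1972) our assumption holds, with $\tau=k+\frac12$.

The target $f$ is a centered Gaussian random function such that

$$\mathbb E\langle f,v\rangle^2\asymp\|v\|_{H^{-q}}^2,\qquad \max(1,d/2)<q\le s, \tag{2}$$

where $H^r$ denotes the Sobolev space. This includes the prior $\exp(-\|Pf\|^2)$ of any invertible elliptic stabilizer $P$ of order $q$ (see Kimeldorf and Wahba, 1970). The case $q=s$ includes the infinitely wide network with independent Gaussian coefficients (Neal, 1996). By the Cameron–Martin theorem, our almost sure statements also hold for $f_0+\epsilon f$, for every fixed $f_0\in H^q$ and $\epsilon>0$.

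The letters $c,C$ denote positive constants that depend only on $G$ and on the law of $f$, unless stated otherwise.

## 3 Basic facts about the approximation problem

### 3.1 The dual problem

Write $f=G\nu$. Then $\nu$ is a Gaussian distribution with $\mathbb E\langle\nu,v\rangle^2\asymp\|v\|^2_{H^\beta}$, where $\beta=s-q\ge0$. A network is $G\mu$ with $\mu=\sum c_i\delta_{t_i}$. The form $a(u,v)=\langle Lu,v\rangle$ is an inner product on $H^s(X)$, and its dual norm is $\|\sigma\|=\|G\sigma\|_{L^2}$. The problem is therefore to minimize $\|\nu-\mu\|$ over measures with at most $m$ atoms.

For a finite set $Z\subset X$, let $\mu_Z$ be the best measure supported on $Z$. Let $H_Z$ be the space of functions in $H^s$ that vanish on $Z$. The residual is represented by a function $\Phi_Z\in H_Z$:

$$a(\Phi_Z,v)=\langle\nu-\mu_Z,v\rangle\qquad(v\in H^s). \tag{3}$$

The squared error is

$$E(Z)\equiv\|\nu-\mu_Z\|^2=a(\Phi_Z,\Phi_Z)=\sup_{v\in H_Z}\big(2\langle\nu,v\rangle-a(v,v)\big). \tag{4}$$

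If $Z\subset Z'$, then $\Phi_{Z'}$ is the orthogonal projection of $\Phi_Z$ on $H_{Z'}$, so that

$$a(\Phi_Z-\Phi_{Z'},\Phi_Z-\Phi_{Z'})=E(Z)-E(Z'). \tag{5}$$

We put $E_m=\inf_{|Z|\le m}E(Z)$. A best approximation exists if and only if this infimum is attained.

### 3.2 Change of scale

To work *at scale $h$* means to divide distances by $h$, to multiply $a$ by $h^{2s-d}$, and to multiply $\nu$ and the measures $\mu$ by $h^{\beta-d/2}$. Equation 3 then defines the rescaled $\Phi_Z$, and squared errors are divided by $h^{2q}$.

Near a chosen *base point* we use dilated normal coordinates $y\in\mathbb R^d$. In these coordinates $\|v\|_s$ is the usual $H^s$ norm, and $\|v\|_{s,B}$ and $|v|_{s,B}$ are the norm and the seminorm of top order on a ball $B$. The estimates (A1)–(A4) and Lemmas A.1 and A.2 of Appendix A hold at scale $h$ with constants independent of $h$.

We say that a set is *dense near $x$* if it meets every ball of radius $2\sqrt d$ contained in $B(x,R_0)$, where $R_0$ is the constant in (A2).

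### 3.3 Two properties of the target

From here until Section 4.4 we assume $\tau>2$. Since $q>1$, we can fix $r$ with

$$\max(d+1,\ \beta+d/2)<r<2s-3. \tag{6}$$

Let $\Xi$ be the completion of $C_c^\infty(\mathbb R^d)$ in the norm of $H^{-s}\cap C_*^{-r}$, where $C_*$ denotes the Hölder–Zygmund scale. It contains the first derivatives of point masses. The following lemmas are proved in Appendix B.

**Lemma 3.1** *Let $Y_h$ be a fixed maximal $h$-separated subset of $X$. For small $h$, with probability at least $1-e^{-ch^{-d}}$, we have $E(Y_h)\le Ch^{2q-d}$ in the original units.*

**Lemma 3.2** *Fix $\zeta\in C_c^\infty(\mathbb R^d)$, $\epsilon>0$, a compact set $\mathcal G\subset\Xi$ and a nonempty open set $O\subset X$. There is $p>0$ such that the following holds for every small $h$ and every $g\in\mathcal G$, with probability at least $1-e^{-ph^{-d}}$. There are at least $ph^{-d}$ base points in $O$, with disjoint copies of the support of $\zeta$, at which $\|\zeta(\nu-g)\|_\Xi\le\epsilon$ at scale $h$.*

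## 4 Random targets and best approximation

**Theorem 4.1** *Let $\tau>2$. For every $m$ the following statements hold with probability at least $1-Ce^{-cm}$.*

1. *The target $f$ has no best approximation from $\mathcal N^m$.*
2. *There is $b=b(f,m)>0$ such that every network in $\mathcal N^m$ with squared error at most $E_m+\epsilon$, where $0<\epsilon\le b$, has at least $cm$ coefficients of modulus at least $b\epsilon^{-1/4}$.*

*In particular, almost every target has a best approximation for only finitely many $m$.*

The proof occupies the next two subsections.

### 4.1 Every unit has about the same value

We first show that the residual is locally small whenever a few additional units cannot gain much.

**Lemma 4.1** *There is an integer $J$ with the following property, at every small scale. Let $|Z|\le n$ and $g=E(Z)-E_{n+J}$. Then, for each fixed $\theta\in C_c^\infty(\mathbb R^d)$,*

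$$|\langle\nu-\mu_Z,\theta(\cdot-x)\rangle|\le C_\theta\sqrt g .$$

*If $Z$ is dense near $x$, then also $|\Phi_Z(y)|\le C\sqrt g\,(1+|y-x|)^s$ for all $y\in X$.*

*Proof.* Let $Y$ be a set of $J-1$ points that is dense near $x$, and put $\Phi^+=\Phi_{Z\cup Y}$. For any $y$, the function $\Phi^+-\Phi_{Z\cup Y\cup\{y\}}$ vanishes on $Y$ and equals $\Phi^+(y)$ at $y$. By equation 5 its squared norm is at most $g$. Lemma A.1 gives

$$|\Phi^+(y)|\le C\sqrt g\,(1+|y-x|)^s.$$

If $Z$ is dense near $x$, the same argument with $Y$ empty proves the second assertion.

For the first, write $\theta_x=\theta(\cdot-x)$. By (A3) and (A4), $|L\theta_x(y)|\le C_\theta(1+|y-x|)^{-d-2s}$, so $|a(\Phi^+,\theta_x)|\le C_\theta\sqrt g$. Equation 5 gives the same bound for $a(\Phi_Z-\Phi^+,\theta_x)$. □

**Proposition 4.1** *There are constants $c_0,C_0>0$ such that, with probability at least $1-Ce^{-cm}$, we have at scale $h=m^{-1/d}$*

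$$E_{m-i+j}\ \ge\ E_m+c_0\,i-C_0(j+1)\qquad(0\le i,j\le m). \tag{7}$$

*Proof.* Put $\lambda_n=n^{-2q/d}$. It is enough to prove, in the original units and outside an event of probability $Ce^{-cn}$, that

$$E_n-E_{n+J}\ge c\lambda_n,\qquad E_{n-1}-E_n\le C\lambda_n . \tag{8}$$

Inequality 7 follows by summing these for $m/2\le n\le2m$ and using the monotonicity of $E_n$ for $n<m/2$.

*Adding units.* Fix a nonzero bump function $\theta$ and take $h$ to be a small multiple of $n^{-1/d}$. By Lemma 3.2 there are more than $n$ disjointly supported copies of $\theta$ with $|\langle\nu,\theta\rangle|\ge1$ at scale $h$. Any set $Z$ with at most $n$ points misses one of the supports. Lemma 4.1 then gives $E(Z)-E_{n+J}\ge ch^{2q}$ in the original units, which is the first inequality.

Summing it from $n$ to $2n$, and using Lemma 3.1 for the upper bound, we also get

$$c\,n\lambda_n\le E_n\le C\,n\lambda_n. \tag{9}$$

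*Replacing units.* Take $Z$ with $|Z|\le n$ and $E(Z)\le E_n+\lambda_n$. Work at a scale $\ell$, to be chosen, and write $Y_\ell=\{x_j\}$. Let $\chi_j$ be a smooth partition of unity subordinate to the balls $B_j=B(x_j,2)$, with bounded derivatives. Let $P_jv$ be the polynomial of degree less than $s$ that interpolates $v$ at a fixed unisolvent set in $B_j$, and put $T_jv=\chi_j(v-P_jv)$. By (A2), $\|T_jv\|_s\le C|v|_{s,B_j}$.

Let $\mu_0$ be a finitely supported measure and $\sigma=\mu_0-\mu_Z$. For a set $I$ of indices define

$$\mu_I=\mu_Z+\sum_{j\in I}T_j^*\sigma .$$

With $\chi_I=\sum_{j\in I}\chi_j$, this is $(1-\chi_I)\mu_Z+\chi_I\mu_0$ plus at most $C|I|$ atoms at interpolation points.

Let $\sigma_j$ be the norm of $\sigma$ on the functions of $H^s$ supported in $B_j$. By (A1) we have $\sum\sigma_j^2\le C\|\sigma\|^2$ and $\|\mu_I-\mu_Z\|^2\le C\sum_I\sigma_j^2$. Also $|\langle\mu_I-\mu_Z,\Phi_Z\rangle|\le C\sum_I\sigma_j|\Phi_Z|_{s,B_j}$. Expanding the square, we find numbers $b_j\ge0$, independent of $I$, such that

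$$\|\nu-\mu_I\|^2\le E(Z)+\sum_{j\in I}b_j,\qquad \sum_jb_j\le C\big(E(Z)+\|\nu-\mu_0\|^2\big). \tag{10}$$

These inequalities are homogeneous, so they hold in the original units. The constant does not depend on $\ell$.

*Removing units.* Let $I(i)$ be the set of $j$ for which $B_j$ meets the closed ball $\bar B(x_i,1)$. If $\mu_0=\mu_{Y_\ell}$, the passage from $\mu_Z$ to $\mu_{I(i)}$ removes all the atoms in $\bar B(x_i,1)$ and adds at most a constant number $J'$ of atoms. Call $i$ *heavy* if $\bar B(x_i,1)$ contains more than $J'$ points of $Z$.

Given a small $\eta>0$, choose $\ell$ to be a multiple of $n^{-1/d}$ such that $J'|Y_\ell|\le\eta n$. Then at most $\eta n$ points of $Z$ lie outside the heavy balls.

Suppose that fewer than $\eta'n$ indices are heavy. Apply inequality 10 with $I$ the union of the sets $I(i)$ over the heavy $i$, and with the finer measure $\mu_0=\mu_{Y_h}$, $h=n^{-1/d}$. The measure $\mu_I$ has at most $\eta n+C_\eta\eta'n$ atoms, which is at most $2\eta n$ for small $\eta'$. Its squared error is at most $Cn\lambda_n$, with $C$ independent of $\eta$. But by inequality 9 that error is at least $c\,\eta^{1-2q/d}n\lambda_n$. Since $q>d/2$, this is a contradiction once $\eta$ is fixed small enough.

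There are therefore at least $\eta'n$ heavy indices. Now take $\mu_0=\mu_{Y_\ell}$, for which $\sum b_j\le C_\eta n\lambda_n$. The sets $I(i)$ have bounded overlap, so some heavy $i$ has $\sum_{I(i)}b_j\le C\lambda_n$. The measure $\mu_{I(i)}$ has at most $n-1$ atoms, and the second inequality in 8 follows. □

### 4.2 Units with $\tau>2$ are forced to merge

We work at scale $h=m^{-1/d}$. For $j\in\mathbb Z^d$ let $Q_j=j+[-\frac12,\frac12)^d$. For a large integer $R$ let $S=\{j:|j|_\infty\le R\}$. Fix a smooth $\theta$ with compact support in $B(0,\frac12)$ and equal to 1 on $B(0,\frac14)$. Define

$$\langle\nu_0,v\rangle=A\sum_{|j|_\infty\le4R}\partial_1v(j),\qquad \psi(y)=-y_1^3\,\theta(y),\qquad \Psi=\sum_{j\in S}\psi(\cdot-j).$$

Our pattern is $\nu_0+\delta L\Psi$. Its first term is an array of dipoles, each of which attracts two units. The second term penalizes their separation. A third derivative plays the same role in the one-dimensional example of Fernández (2026).

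Let $\zeta$ be a smooth cutoff equal to 1 on $[-4R,4R]^d$. We call a base point *marked* if

$$\omega\equiv\zeta(\nu-\nu_0-\delta L\Psi)\quad\text{satisfies}\quad\|\omega\|_\Xi\le R^{-d}.$$

**Proposition 4.2** *There are $A\ge2$, $0<\delta\le1$ and $R$ such that the following holds for large $m$. Assume inequality 7, and let $|Z|\le m$ and $E(Z)\le E_m+1$. At every marked base point, some cell $Q_j$ with $j\in S$ contains exactly two points $t_1,t_2$ of $Z$. They lie in $B(j,\frac18)$, their coefficients in $\mu_Z$ satisfy*

$$|c_1+c_2|+|c_1(t_1-t_2)-Ae_1|\le\tfrac12, \tag{11}$$

*where $e_1$ is the first coordinate vector, and*

$$|\nabla\Phi_Z(t_1)|+|\nabla\Phi_Z(t_2)|\ge\tfrac{\delta}{6}\,|t_1-t_2|^2. \tag{12}$$

*Proof.* We choose $A$, then $\delta$, then $R$. The constants in this proof do not depend on $\delta$, $R$, $Z$ or $m$. Write $\Phi=\Phi_Z$, $\mu=\mu_Z$, $N_j=|Z\cap Q_j|$ and $u=\Phi-\delta\Psi$. By equation 3,

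$$a(u,v)=\langle\nu_0-\mu+\omega,v\rangle\qquad\text{if }\operatorname{supp}v\subset[-4R,4R]^d. \tag{13}$$

*Step 1: every cell contains at least two points.* For $|j|_\infty\le3R$ consider the moments

$$M_k=\langle\mu,\,(y_1-j_1)^k\,\theta(y-j)\rangle .$$

By inequality 7, the number $g$ of Lemma 4.1 is bounded. By (A3) and (A4), $L\Psi$ is bounded uniformly in $R$. Hence $|M_0|$, $|M_1-A|$ and $|M_2|$ are at most a constant $C_1\ge1$ that does not depend on $A$. We fix $A=3C_1$. Then $M_1^2>M_0M_2$, which is impossible for a measure with at most one atom. So $N_j\ge2$.

*Step 2: local bounds.* Let $\vartheta_k=\vartheta(\cdot-k)$, $k\in\mathbb Z^d$, be a smooth partition of unity with $\operatorname{supp}\vartheta\subset(-1,1)^d$. To a function $w$ we attach the numbers

$$w_k=\|\vartheta_kw\|_s\quad(|k|_\infty\le2R),\qquad w_*=\sup_{y\in X}\frac{|w(y)|}{(1+|y|)^s}.$$

Let $[w]_\infty$ be the largest of these numbers, and $[w]_2$ the square root of the sum of their squares.

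By Step 1, $Z$ is dense near every $k$ with $|k|_\infty\le2R$. Lemma 4.1 gives

$$|\Phi(y)|\le C(1+|y-k|)^s. \tag{14}$$

Since $\nu$ is bounded in $H^{-s}$ near each such $k$, Lemma A.2 gives $[\Phi]_\infty\le C$. It follows that $[u]_\infty\le C$.

Let $\chi=\sum_{|j|_\infty\le R+1}\vartheta_j$, which equals 1 on the cells of $S$. The interaction across the boundary of these cells is $\Gamma(v,w)=a(\chi v,(1-\chi)w)$. By (A1) and (A3),

$$|\Gamma(v,w)|\le C\sum_{|j|_\infty\le R+1<|k|_\infty\le2R}\frac{v_jw_k}{(1+|j-k|)^{d+2s}}+CR^{-s}w_*\sum_{|j|_\infty\le R+1}v_j .$$

The matrix in the first sum has bounded row and column sums, and its entries add up to $O(R^{d-1})$. Using the Cauchy–Schwarz inequality and $s>(d+1)/2$, we get

$$|\Gamma(v,w)|\le CR^{d-1}[v]_\infty[w]_\infty,\qquad |\Gamma(v,w)|+|\Gamma(w,v)|\le CR^{\frac{d-1}2}[v]_\infty[w]_2. \tag{15}$$

*Step 3: comparison with exact dipoles.* Delete the points of $Z$ that lie in the cells of $S$. Let $H'$ be the space of $v\in H^s$ that vanish at the remaining points and satisfy $v(j)=\partial_1v(j)=0$ for $|j|_\infty\le R+2$. Let $E'$ be the supremum in equation 4 taken over $H'$. It is the squared distance from $\nu$ to the span of the functionals that define $H'$.

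A combination of $\delta_j$ and $\partial_1\delta_j$ is a norm limit of measures with two atoms. So inequality 7 gives

$$E'\ge E_m+c_0\sum_{j\in S}(N_j-2)-CR^{d-1}. \tag{16}$$

We now bound $E'$ from above. For $v\in H'$ we have $\langle\mu,v\rangle=\langle\mu,\chi v\rangle$ and $\langle\nu_0,\chi v\rangle=0$. Equations 3 and 13 then give

$$\langle\nu,v\rangle=a(\Phi,v)-a(u,\chi v)+\langle\omega,\chi v\rangle=a(\Phi_1,v)+\Lambda(v),$$

where

$$\Phi_1=\Phi-\chi u=(1-\chi)\Phi+\delta\Psi,\qquad \Lambda(v)=\Gamma(u,v)-\Gamma(v,u)+\langle\omega,\chi v\rangle .$$

Writing $v=\Phi_1+w$, we obtain

$$2\langle\nu,v\rangle-a(v,v)=a(\Phi_1,\Phi_1)+2\Lambda(\Phi_1)+2\Lambda(w)-a(w,w).$$

The function $w$ has a zero in every cell with $|j|_\infty\le3R$: at the center if $j\in S$, and at the points of $Z$ otherwise. By (A1), (A2) and Lemma A.1, $[w]_2^2\le Ca(w,w)$. We also have $[\Phi_1]_\infty\le C$. The bounds 15 therefore yield

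$$E'\le a(\Phi_1,\Phi_1)+CR^{d-1}.$$

Finally, $a(\Phi_1,\Phi_1)=E(Z)-2a(\Phi,\chi u)+a(\chi u,\chi u)$. Since $\langle\nu_0,\Psi\rangle=0$, equation 13 gives

$$a(\Phi,\chi u)=a(\chi u,\chi u)+\Gamma(u,u)+\delta\big(\langle\omega-\mu,\Psi\rangle-\Gamma(\Psi,u)\big).$$

Combining these relations with inequality 16, we arrive at

$$a(\chi u,\chi u)+c_0\sum_{j\in S}(N_j-2)\le2\delta\langle\mu,\Psi\rangle+CR^{d-1}. \tag{17}$$

*Step 4: the third moment has a sign.* Let $\kappa_j$ be the norm of $\mu-\nu_0$ on the functions of $H^s$ supported in $Q_j$. Apply equation 13 to $v=\sum_S\kappa_jv_j$, where the $v_j$ have norm 1 and nearly attain these norms. Since $a(u,v)=a(\chi u,v)+\Gamma(v,u)$, we get

$$\sum_{j\in S}\kappa_j^2\le Ca(\chi u,\chi u)+CR^{d-1}. \tag{18}$$

We claim that, in each cell of $S$,

$$\langle\mu,\psi(\cdot-j)\rangle=-M_3\le C(\kappa_j^2+N_j-2). \tag{19}$$

The numbers $M_0$, $M_1-A$, $M_2$ and $M_3$ are $O(\kappa_j)$. The claim is therefore clear if $N_j\ge3$, or if $\kappa_j$ exceeds a small constant.

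In the remaining case let $z_1,z_2$ be the first coordinates of the two points relative to $j$, and put $D=M_0M_2-M_1^2=-A^2+O(\kappa_j)$. The moments of a measure with two atoms satisfy

$$M_0M_3-M_1M_2=D(z_1+z_2),\qquad M_1M_3-M_2^2=Dz_1z_2 .$$

The first identity gives $z_1+z_2=O(\kappa_j)$. Because $z_1$ and $z_2$ are real, $z_1z_2\le(z_1+z_2)^2/4\le C\kappa_j^2$. As $D<0$, the second identity gives $M_3\ge-C\kappa_j^2$, which proves the claim.

We can now fix $\delta$ so small that inequalities 17, 18 and 19 imply

$$a(\chi u,\chi u)+\sum_{j\in S}(\kappa_j^2+N_j-2)\le CR^{d-1}. \tag{20}$$

*Step 5: choice of the cell.* There are about $R^d$ cells with $|j|_\infty\le R/2$. By inequality 20 and (A1), one of them satisfies

$$|u|^2_{s,B(j,R_0)}+\sum_{|k-j|\le2R_0}(\kappa_k^2+N_k-2)\le C/R .$$

Below, $o(1)$ refers to $R\to\infty$ and is uniform in $Z$ and in large $m$.

Each cell in the sum has $N_k=2$ and $\kappa_k=o(1)$. We still have $D=-A^2+o(1)\ne0$ when $\theta$ is replaced by any fixed cutoff of smaller support. Both points are therefore within $o(1)$ of the center of their cell. At these points $\Phi=0$ and $\Psi=o(1)$, so (A2) gives $\sup_{B(j,R_0)}|u|=o(1)$.

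Testing $\mu-\nu_0$ in $Q_j$ against the cutoff times affine functions gives

$$c_1+c_2=o(1),\qquad c_1(t_1-t_2)=Ae_1+o(1).$$

This proves inequality 11. It also shows that $c_1\delta_{t_1}+c_2\delta_{t_2}$ is bounded as a functional on $C^1$, and hence bounded in $C_*^{-d-1}\subset C_*^{-r}$.

By equation 13, inequality 14 and the Schauder estimate in (A4), $u$ is bounded in $C_*^{2s-r}$ on $B(j,\frac18)$. Since $2s-r>3$, interpolation shows that $u=o(1)$ in $C^3$ on this ball.

The segment from $t_1$ to $t_2$ has direction $\pm e_1+o(1)$. Along it, the third derivative of $\Phi=\delta\Psi+u$ has modulus $6\delta+o(1)$, which is at least $\delta$ for large $R$. The divided difference of $\Phi$ at $t_1,t_1,t_2,t_2$ therefore has modulus at least $\delta/6$. Since $\Phi(t_1)=\Phi(t_2)=0$, this divided difference is the sum of the two directional derivatives divided by $|t_1-t_2|^2$. This proves inequality 12. □

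*Proof of Theorem 4.1.* By the symmetry of $X$ the pattern is the same at every base point. By (A4), after multiplication by a cutoff, it stays in a compact subset of $\Xi$ as $h$ varies. By Lemma 3.2 and Proposition 4.1, outside an event of probability $Ce^{-cm}$, inequality 7 holds and there are at least $cm$ marked base points with disjoint blocks of cells.

Let $\tilde\mu$ be a measure supported on a set $Z$ of at most $m$ points, with squared error at most $E_m+\epsilon$, where $0\le\epsilon\le1$. Then $E(Z)\le E_m+\epsilon$ and $\|\tilde\mu-\mu_Z\|^2\le\epsilon$.

Consider one of the pairs given by Proposition 4.2. By inequality 11, $|c_1|,|c_2|\ge1$. Since $\tau>2$, the map $t\mapsto\delta_t$ is of class $C^2$ in norm. Moving the atom $t_i$ of $\mu_Z$ by a small vector $z$ therefore gives a squared error of at most

$$E(Z)-2c_i\nabla\Phi_Z(t_i)\cdot z+C'c_i^2|z|^2,$$

where $C'$ is a large constant depending on $f$ and $m$. This error is at least $E_m$. Taking $z=\nabla\Phi_Z(t_i)/(C'c_i)$, we find $|\nabla\Phi_Z(t_i)|^2\le C'\epsilon$. Inequality 12 now gives

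$$0<|t_1-t_2|^4\le C''\epsilon .$$

Thus $\epsilon=0$ is impossible, which is the first statement.

For small $\epsilon$ the coefficients of $\tilde\mu$ satisfy inequality 11 with 1 in place of $\frac12$, because the local moments of $\tilde\mu$ and $\mu_Z$ differ by $O(\sqrt\epsilon)$. Both coefficients are then at least a constant times $|t_1-t_2|^{-1}$, which gives the second statement. The last one follows from the Borel–Cantelli lemma. □

### 4.3 Networks of rectified powers have no best approximation

A rectified power differs from the unit $G$ of Section 2 by a polynomial. We show that the merging pairs supply any polynomial at no cost, so this difference does not matter.

The following notation is used here and in Section 4.4. Let $\gamma$ be a geodesic with $\gamma(0)=t$ and $\gamma'(0)\ne0$. A *dipole* at $t$ is a functional $\pi_0(v)=c\,v(t)+(v\circ\gamma)'(0)$, with $c$ real. When $\tau>1$, it is the norm limit as $\eta\to0$ of

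$$\pi_\eta=\Big(\frac c2+\frac1{2\eta}\Big)\delta_{\gamma(\eta)}+\Big(\frac c2-\frac1{2\eta}\Big)\delta_{\gamma(-\eta)}. \tag{21}$$

**Theorem 4.2** *Let $k\ge2$, and let $f$ satisfy condition 2 on the whole sphere, with $s=k+(d+1)/2$. Then the conclusions of Theorem 4.1 hold for the networks*

$$\sum_{i=1}^mc_i\,(w_i\cdot x)_+^k,\qquad |w_i|=1 .$$

By homogeneity, the normalization of the $w_i$ is no restriction.

*Proof.* Each of the functions $G(x;w)\pm(w\cdot x)^k$ is a multiple of a single rectified unit. The two terms have opposite parities, so the squared error of a network is the sum of two parts. The first is the error of an element of $\mathcal N^m$, and is at least $E_m$. The second is at least the squared distance $E^*$ from the other component of $f$ to the space $\mathcal P$ of homogeneous polynomials of degree $k$. By Theorem 4.1 it suffices to show that the infimum of the total error is $E_m+E^*$.

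Choose disjoint open sets $O_1,\dots,O_n$ such that, for all $w_j$ in or near $O_j$, any $n-1$ of the powers $(w_j\cdot x)^k$ span $\mathcal P$. By Lemma 3.2 we may assume that each $O_j$ contains a marked base point.

Take a minimizing sequence $\mu_Z$. By the preceding proof, along a subsequence, the corresponding $n$ pairs converge in norm to dipoles at points $w_j$. By the choice of the $O_j$ there is a relation $\sum z_j(w_j\cdot x)^k=0$ with every $z_j\neq0$.

Approximate the $j$-th dipole by the measure 21 with $\eta=\eta_j$, using the plus sign for its first unit and the minus sign for its second. The polynomial part of this pair is $\eta_j^{-1}(w_j\cdot x)^k+O(\eta_j)$. Given any $p=\sum p_j(w_j\cdot x)^k\in\mathcal P$, put $\eta_j^{-1}=p_j+Tz_j$ and let $T\to\infty$. The $n$ pairs converge to the dipoles, and the sum of their polynomial parts converges to $p$.

For each term of the minimizing sequence, choose $p$ to be the best polynomial minus the polynomial part of the other $m-2n$ units. The total error then approaches $E_m+E^*$. □

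### 4.4 Existence and uniqueness for $\tau\le2$

Below the threshold it always pays to separate two merged units. For splines and ReLU networks this idea appears in Chui, Smith and Ward (1977) and in Dereich, Jentzen and Kassing (2024).

**Theorem 4.3** *Let $0<\tau\le2$. Almost surely, $f$ has exactly one best approximation from $\mathcal N^m$ for every $m$.*

*Proof.* Take a minimizing sequence whose atoms converge, and which converges weakly in $H^{-s}$ to some $\mu$. Then $\|\nu-\mu\|^2\le E_m$.

The distribution $\mu$ has finite support and belongs to $H^{-s}$, so its order is less than $\tau$. It is therefore a sum of point masses and dipoles. Dipoles occur only if $\tau>1$, and only at points approached by at least two atoms. Hence $G\mu$ belongs to the closure of $\mathcal N^m$.

Suppose that $\mu=\mu'+\pi_0$, with $\pi_0$ a dipole at a point $t$ outside the support of $\mu'$. We show that $\mu'+\pi_\eta$ has smaller error for small $\eta>0$. This is a contradiction, since $G(\mu'+\pi_\eta)$ also belongs to the closure. The change in squared error is

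$$-D(\eta)-2\langle\pi_\eta-\pi_0,F\rangle,\qquad D(\eta)=\|\pi_0\|^2-\|\pi_\eta\|^2,\quad F=L^{-1}(\nu-\mu').$$

Almost surely $\nu\in C_*^{-r'}$ for all $r'>\beta+d/2$ (Appendix B). So near $t$ the function $F$ is of class $C^\alpha$ for every $\alpha<q+\tau$. Since $q>1$, we have $\langle\pi_\eta-\pi_0,F\rangle=O(\eta^\tau)$.

By symmetry, the inner product of $\delta_{\gamma(x)}$ and $\delta_{\gamma(x')}$ depends only on $x-x'$. By Bochner's theorem it is the Fourier transform of a positive measure $M$. Hence

$$D(\eta)=\int\Big(c^2\sin^2\eta\xi+\xi^2-\frac{\sin^2\eta\xi}{\eta^2}\Big)\,dM(\xi)\ \ge\ c'\int\min(\xi^2,\eta^2\xi^4)\,dM(\xi).$$

Consider the second difference $\sigma_\eta=\delta_{\gamma(\eta)}-2\delta_t+\delta_{\gamma(-\eta)}$. It satisfies $\|\sigma_\eta\|^2=16\int\sin^4(\eta\xi/2)\,dM\le C'\eta^2D(\eta)$. Testing against a bump of width proportional to $\eta$ gives $\|\sigma_\eta\|\ge c'\eta^\tau$. Thus $D(\eta)\ge c''\eta^{2\tau-2}$, which dominates $\eta^\tau$ if $\tau<2$.

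If $\tau=2$, then $\int\xi^4dM=\infty$. Otherwise $\sigma_\eta/\eta^2$ would be bounded, and a second derivative of $\delta_t$ would belong to $H^{-s}$. By monotone convergence $D(\eta)/\eta^2\to\infty$. In both cases the error decreases, so $\mu$ has no dipoles and $G\mu$ is a best approximation.

For uniqueness we use a standard argument. The function $f\mapsto\sup_{g\in\mathcal N^m}(2\langle f,g\rangle-\|g\|_{L^2}^2)$ is convex and continuous, and each best approximation $g$ gives a subgradient $2g$. Such a function is Gâteaux differentiable almost everywhere for every nondegenerate Gaussian measure (Benyamini and Lindenstrauss, 2000, Chapter 6), and there it has only one subgradient. □

In particular the theorem applies to Heaviside and ReLU networks on the sphere, with a free constant or linear term respectively.

## 5 Conclusions

### 5.1 What the lack of best approximation means

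For units of finite smoothness $\tau>2$, the missing limits found by Girosi and Poggio are where the optimum of a large network almost always lies. For almost every target and every large $m$, any algorithm that drives the error to its infimum must drive a fixed fraction of the coefficients to infinity. Among the rectified powers, the change takes place between the ReLU and its square.

Girosi and Poggio suggested completing GRBF networks with derivatives of the Green's function, and such completions have recently been developed by Fernández (2026) and Fernández and Zuazua (2026). Our proof shows that the added elements are needed in quantity: along every minimizing sequence, a number of pairs proportional to $m$ turn into dipoles.

### 5.2 Open Questions

We expect Theorem 4.1 to hold for the logistic sigmoid and for the Gaussian, but we have not proved it. Our argument relies on multiplying the coefficients of a network by a smooth cutoff at a controlled cost. We have no such estimate for analytic units, or for networks with several hidden layers.

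Other questions concern the networks treated here:

1. Does the fraction of merging units converge as $m\to\infty$, and how large is it? Our constant $c$ comes from a rare pattern and is very small.
2. Does gradient descent from a random start also produce a positive fraction of merging pairs? We have considered only the global optimum.
3. What happens for targets smoother than those allowed by condition 2?

## A Elliptic estimates

The following standard facts hold at scale $h$, uniformly in small $h$ and in position. Balls have fixed radii, on which the constants may depend. For Sobolev spaces see Triebel (1992), Dupont and Scott (1980) and Narcowich, Ward and Wendland (2005). For pseudodifferential operators see Taylor (1991).

**(A1)** If the balls $B_j$ have bounded overlap, then $\sum|v|^2_{s,B_j}\le Ca(v,v)$. If also $\operatorname{supp}v_j\subset B_j$, then $a(\sum v_j,\sum v_j)\le C\sum\|v_j\|_s^2$.

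**(A2)** If $p$ is the polynomial of degree less than $s$ that interpolates $v$ at a fixed unisolvent set in $B$, then $\|v-p\|_{s,B}\le C|v|_{s,B}$. Consequently there is $R_0\ge3\sqrt d$ such that, for $B=B(x,R_0)$ and every set $Y$ that is dense near $x$,

$$\|v\|_{s,B}\le C\big(|v|_{s,B}+\sup_{Y\cap B}|v|\big).$$

**(A3)** Off the diagonal, the kernel of $L$ is bounded by $C|y-y'|^{-d-2s}$.

**(A4)** On a fixed ball, $L$ is an elliptic pseudodifferential operator of order $2s$ with uniform symbol bounds. In particular:

* It maps bounded sets of test functions to locally bounded sets of smooth functions.
* Its commutator with a cutoff $\chi$ maps $H^{s-1}$ to $H^{-s}$ locally, with norm at most $C\|\chi\|_{C^N}$ for a fixed $N$.
* If $|u(y)|\le M(1+|y|)^s$ and $Lu$ has norm at most $M$ in $C_*^{-r}$ on $B(0,\frac14)$, then $u$ has norm at most $CM$ in $C_*^{2s-r}$ on $B(0,\frac18)$.

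To see the uniformity in (A4), note that a symbol $l(x,\xi)$ becomes $h^{2s}l(hy,\xi/h)$. This is uniformly bounded and elliptic in $S^{2s}_{1,0}$ for $|\xi|\ge1$, and the remaining frequencies contribute a uniformly smooth kernel.

**Lemma A.1** *If the zeros of $v\in H^s$ are dense near $x$, then $|v(y)|\le C(1+|y-x|)^s\,a(v,v)^{1/2}$ for all $y\in X$.*

*Proof.* Take $x=0$ and $a(v,v)=1$. By (A1), (A2) and scaling, there are polynomials $p_i$ of degree less than $s$ with $|v-p_i|\le C2^{i\tau}$ on $B(0,2^iR_0)$, as long as this ball lies in the chart. Because of the zeros we may take $p_0=0$.

For $|y|\ge2^iR_0$ we then have $|p_{i+1}(y)-p_i(y)|\le C2^{i\tau}(|y|/2^i)^s=C2^{-id/2}|y|^s$. Summing over $i$ proves the claim in the chart. Outside it $|y|\ge c/h$, and the Sobolev embedding on $X$ gives $|v|\le Ch^{-\tau}$. □

The next lemma is an inequality of Caccioppoli type. Its constant does not depend on the number or the position of the points of $Z$.

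**Lemma A.2** *Suppose that $|\Phi_Z(y)|\le M(1+|y-x|)^s$ on $X$, and that $|\langle\nu,v\rangle|\le M\|v\|_s$ for $v$ supported in $B(x,R_0+1)$. Then $\|\Phi_Z\|_{s,B(x,R_0)}\le CM$.*

*Proof.* Write $\Phi=\Phi_Z$ and $U(\rho)=\|\Phi\|_{s,B(x,\rho)}$. For $R_0\le\rho<\rho'\le R_0+1$, take cutoffs $\chi,\tilde\chi$ supported in $B(x,\rho')$. We require $\chi=1$ on $B(x,\rho)$, and $\tilde\chi=1$ within distance $(\rho'-\rho)/3$ of the support of $\chi$. Since $\chi^2\Phi\in H_Z$, equation 3 gives

$$a(\chi\Phi,\chi\Phi)=\langle\nu,\chi^2\Phi\rangle+\langle[L,\chi]\tilde\chi\Phi,\chi\Phi\rangle-a\big((1-\tilde\chi)\Phi,\chi^2\Phi\big).$$

The left side is at least $c\|\chi\Phi\|_s^2$, by (A1) and Poincaré's inequality. Estimating the right side by (A3) and (A4), we get for some fixed $N$

$$U(\rho)\le C(\rho'-\rho)^{-N}\big(M+\|\Phi\|_{s-1,B(x,\rho')}\big).$$

By interpolation, the last norm is at most $CU(\rho')^{1-1/s}M^{1/s}$. Young's inequality gives

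$$U(\rho)\le\tfrac12U(\rho')+C(\rho'-\rho)^{-Ns}M .$$

Iterate this along $\rho_i=R_0+1-\eta^i$, where $\eta<1$ and $\eta^{Ns}>\frac12$. Since $U$ is bounded, we obtain $U(R_0)\le CM$. □

## B Patterns in a Gaussian target

We use three facts about a centered Gaussian measure $\mathbb P$ on a separable Banach space (Bogachev, 1998). Let $B$ be a ball centered at the origin.

* Anderson's inequality: $\mathbb P(B+g)\le\mathbb P(B)$ for every $g$.
* If $g$ has Cameron–Martin norm $K$, then $\mathbb P(B+g)\ge e^{-K^2/2}\,\mathbb P(B)$.
* A functional that is $K$-Lipschitz along the Cameron–Martin space exceeds its mean by $t$ with probability at most $e^{-t^2/2K^2}$. The same holds for deviations below the mean.

At scale $h$, the form $\mathbb E\langle\nu,v\rangle^2$ satisfies (A1) with $\beta$ in place of $s$. This has two consequences for a fixed cutoff $\zeta$.

First, the Littlewood–Paley piece of $\zeta\nu$ at frequency $2^i$ has pointwise standard deviation $O(2^{i(\beta+d/2)})$, and decays rapidly away from the support of $\zeta$. Gaussian moment bounds and Bernstein's inequality show that the second moment of $\|\zeta\nu\|_{C_*^{-r'}}$ is bounded, uniformly in $h$, for every $r'>\beta+d/2$. Taking $r'<\min(r,s)$, we see that the laws of $\zeta\nu$ form a tight family in $\Xi$.

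Second, let $\zeta_j$ be cutoffs with uniformly bounded supports and derivatives, and with bounded overlap. By duality, $\sigma\mapsto(\zeta_j\sigma)_j$ is uniformly bounded from the Cameron–Martin space into $\ell^2(H^{-\beta})$, and hence into $\ell^2(\Xi)$.

*Proof of Lemma 3.1.* At scale $h$ the set $Y_h$ is dense near every point. Let $\chi_j$ be a partition of unity on the balls of radius 2 around its points. By (A1) and (A2), every $v\in H_{Y_h}$ satisfies

$$|\langle\nu,v\rangle|\le CV\,a(v,v)^{1/2},\qquad V=\Big(\sum_j\|\chi_j\nu\|^2_{H^{-s}}\Big)^{1/2}.$$

So $E(Y_h)\le CV^2$. The functional $V$ has mean $O(h^{-d/2})$ and a bounded Lipschitz constant. Hence $V^2\le Ch^{-d}$ with the stated probability. Returning to the original units multiplies the error by $h^{2q}$. □

*Proof of Lemma 3.2.* By compactness it suffices to treat a single $g\in C_c^\infty$. Changing $g$ outside the support of $\zeta$, we may assume that it annihilates the polynomials of degree at most $\beta$. Then $|\langle g,v\rangle|\le C_g|v|_{\beta,B}$ on a fixed ball $B$, so the Cameron–Martin norm of $g$ is bounded uniformly in $h$.

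By tightness, a fixed finite family of balls of radius $\epsilon/2$ in $\Xi$ contains $\zeta\nu$ with probability at least $\frac12$. The first two facts above then give

$$\mathbb P\big(\|\zeta(\nu-g)\|_\Xi\le\epsilon/2\big)\ge p_0>0,$$

uniformly in $h$ and in the base point.

Choose $n\asymp h^{-d}$ base points in $O$ with disjoint copies $\zeta_j$ of $\zeta$, and let $g_j$ be the corresponding copies of $g$. Let $\varphi$ be a Lipschitz function with values in $[0,1]$, equal to 1 on $[0,\epsilon/2]$ and to 0 beyond $\epsilon$. The sum

$$\sum_j\varphi\big(\|\zeta_j(\nu-g_j)\|_\Xi\big)$$

has mean at least $p_0n$ and Lipschitz constant $O(\sqrt n)$. It is therefore at least $p_0n/2$ outside an event of probability exponentially small in $n$. Since the sum is at most the number of base points with the required property, the lemma follows. □
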